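\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\dist}{\mathrm{dist}}

\title{Differential inclusions solve the assignment problem in $N(N+1)/2$ steps, but only without regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the exact lasso algorithm of Langlois and Darbon, run with hyperparameter $t=0$, solves the $N\times N$ assignment problem in at most $N(N+1)/2$ steps, whatever the costs and the starting point. This bound is attained for every $N$. More generally, the algorithm solves basis pursuit in at most $m\|b\|_1$ steps when $b\in\Z^m$ and the dictionary $A$ is a weighted incidence matrix of a signed graph. The proof attaches to the minimal selection a lattice polygon that loses a lattice point at every step. Moreover, we show that the guarantee is lost for positive hyperparameters, however small, and that no regularization path restores it. There are assignment problems on which every warm-started grid of hyperparameters, from a single jump to the full homotopy, needs $2^{\Omega(N)}$ iterations to reach any $t$ with $0<t\leqslant\|A^\top b\|_\infty/2$.
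\end{abstract}

\noindent\textit{Keywords:} Differential inclusions, lasso, basis pursuit, assignment problem, optimal transport, majorization, warm starts, iteration complexity.

\medskip
\noindent\textbf{Mathematics Subject Classification: 90C25, 90C35, 90C60, 34A60, 65K05}

\section{Introduction}\label{sec:intro}
Given a dictionary $A\in\R^{m\times n}$, data $b\in\R^m$ and a hyperparameter $t>0$, the lasso problem is
\begin{equation}\label{eq:lasso}\tag{LASSO}
\min_{x\in\R^n}\Big\{\|x\|_1+\frac1{2t}\|Ax-b\|_2^2\Big\}.
\end{equation}
Its counterpart at $t=0$ is basis pursuit,
\begin{equation}\label{eq:bp}\tag{BP}
\min_{x\in\R^n}\|x\|_1\quad\text{subject to}\quad Ax=b.
\end{equation}
When $A$ is a weighted incidence matrix, \eqref{eq:bp} is an optimal transport problem and \eqref{eq:lasso} is its relaxation with quadratically penalized marginals.

Homotopy algorithms solve these problems exactly by lowering the hyperparameter continuously from $\|A^\top b\|_\infty$. Langlois and Darbon~\cite{LD} instead keep $t$ fixed and integrate the steepest descent flow of the dual problem. The trajectory is polygonal, and each segment costs one nonnegative least-squares (NNLS) problem. Their method, recalled as Algorithm~\ref{alg}, can jump directly to the desired hyperparameter or approach it through any grid, with warm starts. They prove that it terminates, and their experiments compare the direct solve at $t=0$ with a solve along a grid.

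This freedom raises a question. Is there a natural class of problems on which jumping directly is provably fast, while approaching gradually can be slow \emph{however the grid is chosen}? We show that the assignment problem is such a class. The reason is that at $t=0$ the velocity of the flow sees the costs only through the set of active constraints, so it inherits the integrality of the data. When $t>0$, the term $tp$ brings the costs into the velocity.

\paragraph{Contributions of this paper:}
\textbf{(i)} For network dictionaries with arbitrary real weights and integer data, Algorithm~\ref{alg} with $t=0$ makes at most $m\|b\|_1$ steps from any starting point, with no nondegeneracy assumption (Theorem~\ref{thm:network}). Continuation in the data gives $O(m^2\log(1+\|b\|_\infty))$ steps (Corollary~\ref{cor:scaling}). No polynomial bound survives if columns may have three nonzero entries (Proposition~\ref{prop:sharp}).
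\textbf{(ii)} For the $N\times N$ assignment problem, the worst-case number of steps is exactly $N(N+1)/2$ (Theorem~\ref{thm:assignment}).
\textbf{(iii)} We construct assignment problems, with costs of polynomial bit length, on which reaching any $t\in(0,\|A^\top b\|_\infty/2]$ takes $2^{\Omega(N)}$ iterations along every grid (Theorem~\ref{thm:grid}). One instance defeats all such hyperparameters and all grids, including grids chosen with full knowledge of the instance.

\paragraph{Related work:}
At $t=0$, Algorithm~\ref{alg} follows the same flow as the inverse scale space method~\cite{BMBO}, the method of~\cite{TCDS} and the least-squares primal-dual method~\cite{BCGJ}. The last of these was specialized to network flows in~\cite{GKBJS} and related to the Hungarian method~\cite{Kuhn} in~\cite{Santiago}. Finiteness of the number of breakpoints was recently extended to convex quadratic programs~\cite{LOD}. To our knowledge, no polynomial bound on the number of steps was known for the assignment problem. On the homotopy side, Dong et al.~\cite{DTG} identified the lasso path of a shortest path problem with bidirectional Dijkstra, and Chapel et al.~\cite{Chapel} computed the path for unbalanced optimal transport. Exponential examples are known for regularization paths~\cite{GJM,MY}, for network flow algorithms~\cite{Zadeh} and for the gravitational method~\cite{MPZ}. A long regularization path does not by itself give a lower bound for grids, because a grid can skip kinks.

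We use several ideas from elsewhere. For graphs, the majorization in Lemma~\ref{lem:major} is a form of results of Veinott~\cite{Veinott} and Fujishige~\cite{Fujishige}, and the associated polygon is that of the principal partition; see also~\cite{HHS}. What we add is its evolution along the trajectory. Corollary~\ref{cor:scaling} uses the scaling idea of Edmonds and Karp~\cite{EK}. The lower bound uses a doubling construction in the tradition of~\cite{Zadeh} and the representation of a parabola by repeated folding~\cite{BTN,Yarotsky}.

\begin{algorithm}[ht]
\caption{The algorithm of~\cite{LD}, in the notation of Section~\ref{sec:setup}.}\label{alg}
\KwIn{A matrix $A$, data $b\in\mathrm{Im}(A)$, a number $t\geqslant0$ and a point $p\in P$.}
\KwOut{A dual solution. The last NNLS problem provides a primal solution.}
\While{true}{
Compute by NNLS the element $d(p)$ of least norm in $b-tp-\Nc_P(p)$\;
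Compute $\Delta=\sup\{s\geqslant0:p+s\,d(p)\in P\}$\;
\lIf{$t>0$ and $t\Delta\geqslant1$}{\Return $p+d(p)/t$}
\lIf{$t=0$ and $d(p)=0$}{\Return $p$}
Make the \emph{step} $p\leftarrow p+\Delta\,d(p)$\;
}
\end{algorithm}

\paragraph{Organization of this paper:}
Section~\ref{sec:setup} recalls the slow system and defines network dictionaries. Section~\ref{sec:zero} treats $t=0$, and Section~\ref{sec:positive} treats grids of positive hyperparameters. Section~\ref{sec:conclusion} lists open questions. Appendix~\ref{app:A} collects general facts on the flow, and Appendix~\ref{app:B} contains the constructions behind the exponential lower bounds.

\section{Setup}\label{sec:setup}
We assume exact arithmetic and $b\in\mathrm{Im}(A)$. We write $\|\cdot\|$ for the Euclidean norm and $\one$ for a vector of ones. The normal cone $\Nc_Q(y)$ of a polyhedron $Q$ at $y$ is generated by the outward normals of the constraints active at $y$.

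\subsection{The dual problem and the slow system}
Let $P=\{p\in\R^m:\|A^\top p\|_\infty\leqslant1\}$. The dual problem is to minimize $\frac t2\|p\|^2-\langle b,p\rangle$ over $P$; our dual variable is the negative of the one in~\cite{LD}. For $t>0$ its solution is $\proj_P(b/t)$. The \emph{slow system} is the differential inclusion
\begin{equation}\label{eq:slow}
\dot p(\tau)\in b-tp(\tau)-\Nc_P(p(\tau)),
\end{equation}
and the vector $d(p)$ in Algorithm~\ref{alg} is its \emph{minimal selection}. The number of iterations of the algorithm is the number of steps plus one.

\begin{thm}[{\cite[Section 4]{LD}}]\label{thm:LD}
Algorithm~\ref{alg} terminates with a dual solution. The solution of~\eqref{eq:slow} with the same initial point traces, monotonically and in order, the segments joining the successive iterates and the output. If $t=0$, its velocity on the segment that starts at an iterate $p$ is $d(p)$.
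\end{thm}

No rank condition is needed here, since one may work in $\mathrm{Im}(A)$. The revised version of~\cite{LD} imposes none.

\subsection{Network dictionaries and the assignment problem}
Let $\mathcal R=\{\pm e_i\pm e_j:i\neq j\}\cup\{\pm e_i\}$. We call $A$ a \emph{network dictionary} if each column is a real multiple of a vector of $\mathcal R$. Then $P$ is defined by constraints with normals in $\mathcal R$.

The \emph{assignment instance} with costs $c_{ij}>0$, $1\leqslant i,j\leqslant N$, has $m=2N$, columns $(e_i+e_{N+j})/c_{ij}$ and data $b=\one$. Writing $p=(u,v)$, we have
\[
P=\{(u,v):|u_i+v_j|\leqslant c_{ij}\ \text{for all } i,j\}.
\]
With $\pi_{ij}=x_{ij}/c_{ij}$, problem~\eqref{eq:bp} minimizes $\sum c_{ij}|\pi_{ij}|$ over matrices with unit row and column sums.

\begin{rem}
Adding a constant to all costs does not change the optimal assignments, so one can always arrange that $\max c\leqslant2\min c$. Then~\eqref{eq:bp} has the same solutions as the assignment linear program. Indeed, let $(u,v)$ be dual optimal for the latter, and let an optimal assignment match $i$ to $j'$ and $i'$ to $j$. Then $u_i+v_j=c_{ij'}+c_{i'j}-(u_{i'}+v_{j'})\geqslant0$. Hence $(u,v)$ lies in $P$ and is optimal there, and complementary slackness forces $\pi\geqslant0$.
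\end{rem}

\section{Dynamics of the slow system at $t=0$}\label{sec:zero}
In this section $t=0$. The optimality conditions of the NNLS problem for $d=d(p)$ are
\begin{equation}\label{eq:kkt}
d=b-\sum_\alpha x_\alpha\alpha,\qquad x_\alpha\geqslant0,\qquad\langle\alpha,d\rangle\leqslant0,\qquad x_\alpha\langle\alpha,d\rangle=0,
\end{equation}
where $\alpha$ ranges over the normals of the constraints active at $p$.

\subsection{The minimal selection defines a lattice polygon}
For $y\in\R^m$, let $y^*_1\geqslant\dots\geqslant y^*_m$ be the absolute values of its entries in decreasing order, and put $y^*_{m+1}=0$. The sequence
\[
S_l(y)=y_1^*+\dots+y_l^*,\qquad 0\leqslant l\leqslant m,
\]
is concave and nondecreasing. Call $l\geqslant1$ a \emph{corner} of $y$ if $y^*_l>y^*_{l+1}$. The sequence is affine up to the first corner and between consecutive corners, and it is constant after the last one. Hence, for all $y,y'\in\R^m$,
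\begin{equation}\label{eq:corners}
S_l(y)\leqslant S_l(y')\ \text{at every corner $l$ of $y$}\quad\Longrightarrow\quad S_l(y)\leqslant S_l(y')\ \text{for every $l$}.
\end{equation}

\begin{lem}\label{lem:major}
Let $P$ be any polyhedron with normals in $\mathcal R$, let $p\in P$ and let $d=d(p)$.
\begin{itemize}
\item[(i)] If $b\in\Z^m$, then $S_l(d)\in\Z$ at every corner $l$ of $d$.
\item[(ii)] We have $S_l(d)\leqslant S_l(y)$ for every $l$ and every $y\in b-\Nc_P(p)$. In particular, $\|d\|_\infty\leqslant\|b\|_\infty$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\varphi\colon\R\to\R$ be odd and nondecreasing, and put $w_i=\varphi(d_i)$. For signs $\sigma,\sigma'$, the inequality $\sigma d_i\leqslant-\sigma'd_j$ implies $\sigma w_i\leqslant-\sigma'w_j$, and $\sigma d_i\leqslant0$ implies $\sigma w_i\leqslant0$. Since $\mathcal R=-\mathcal R$, every $\alpha\in\mathcal R$ satisfies
\begin{equation}\label{eq:conform}
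\langle\alpha,d\rangle\leqslant0\Rightarrow\langle\alpha,w\rangle\leqslant0
\qquad\text{and}\qquad
\langle\alpha,d\rangle=0\Rightarrow\langle\alpha,w\rangle=0.
\end{equation}
Together with~\eqref{eq:kkt}, this gives
\begin{equation}\label{eq:test}
\langle w,d\rangle=\langle w,b\rangle\leqslant\langle w,y\rangle\quad\text{for every }y\in b-\Nc_P(p).
\end{equation}
Given a corner $l$ of $d$, take $\varphi(s)=\mathrm{sgn}(s)$ for $|s|\geqslant d_l^*$ and $\varphi(s)=0$ otherwise. Then $w\in\{0,\pm1\}^m$ has exactly $l$ nonzero entries, $\langle w,d\rangle=S_l(d)$ and $\langle w,y\rangle\leqslant S_l(y)$. Thus~\eqref{eq:test} gives (i), and with~\eqref{eq:corners} it gives (ii).
\end{proof}

\subsection{A bound that does not depend on the weights}
We count the lattice points under the polygon by setting $\Phi(y)=\sum_{l=1}^m\lfloor S_l(y)\rfloor$.

\begin{thm}\label{thm:network}
Let $A$ be a network dictionary, $b\in\Z^m$ and $t=0$. Every step of Algorithm~\ref{alg} decreases $\Phi(d(p))$ by at least one. Hence the number of steps from any $p^{(0)}\in P$ is at most
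\[
\Phi(d(p^{(0)}))\leqslant\Phi(b)\leqslant m\|b\|_1.
\]
\end{thm}
\begin{proof}
Consider a step from $p$ to $p'$, and write $d=d(p)$ and $d'=d(p')$. The constraints with $x_\alpha>0$ in~\eqref{eq:kkt} stay active along the step, so $d\in b-\Nc_P(p')$. Lemma~\ref{lem:major}(ii) at $p'$ gives $S_l(d')\leqslant S_l(d)$ for every $l$.

The normal $\beta$ of a constraint that ends the step satisfies $\langle\beta,d\rangle>0\geqslant\langle\beta,d'\rangle$. Hence $d'\neq d$, and $\|d'\|<\|d\|$ because the element of least norm is unique. If $S_l(d')=S_l(d)$ at every corner of $d$, then~\eqref{eq:corners} would give equality for every $l$, and so $\|d'\|=\|d\|$. Therefore $S_l(d')<S_l(d)$ at some corner $l$ of $d$. There $S_l(d)$ is an integer by Lemma~\ref{lem:major}(i), so the $l$th term of $\Phi$ decreases. No term increases. Finally, $\Phi(d(p^{(0)}))\leqslant\Phi(b)$ by Lemma~\ref{lem:major}(ii) with $y=b$.
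\end{proof}

\begin{rem}\label{rem:phi}
The bound persists if each step moves, until a constraint blocks it, along $w=(\varphi(d_i))_i$ for some odd nondecreasing $\varphi$. By~\eqref{eq:conform}, $w$ is a feasible direction, the constraints with $x_\alpha>0$ stay active, and a blocking normal satisfies $\langle\beta,d\rangle>0$. The proof uses nothing else.
\end{rem}

The dependence on $b$ becomes logarithmic if the data are revealed one bit at a time. We may assume full row rank here, because deleting dependent rows preserves both~\eqref{eq:bp} and the class of network dictionaries.

\begin{cor}[Continuation in the data]\label{cor:scaling}
Let $A$ be a network dictionary of rank $m$, and let $b\in\Z^m$ with $\|b\|_\infty<2^B$. Let $b^{(j)}$ be $2^{j-B}b$ rounded entrywise toward zero. Run Algorithm~\ref{alg} with $t=0$ on $b^{(1)},\dots,b^{(B)}=b$, starting each run after the first at the previous output. The total number of steps is at most $Bm(m+1)/2$.
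\end{cor}
\begin{proof}
The starting point $p$ of the $j$th run is optimal for $b^{(j-1)}$, where $b^{(0)}=0$. Hence $2b^{(j-1)}\in\Nc_P(p)$, and $y=b^{(j)}-2b^{(j-1)}\in\{0,\pm1\}^m$ belongs to $b^{(j)}-\Nc_P(p)$. Lemma~\ref{lem:major}(ii) gives $\Phi(d(p))\leqslant\Phi(y)\leqslant m(m+1)/2$.
\end{proof}

\subsection{The exact worst case for the assignment problem}
For the assignment problem, a parity condition confines the corners to a coarser lattice. The resulting count is exact.

\begin{thm}\label{thm:assignment}
On an $N\times N$ assignment instance with $t=0$, Algorithm~\ref{alg} makes at most $N(N+1)/2$ steps from any $p^{(0)}\in P$. For every $N$ there are costs with $\max c\leqslant2\min c$ for which it makes exactly $N(N+1)/2$ steps from $p^{(0)}=0$.
\end{thm}
\begin{proof}
\textbf{Part 1: the upper bound.} Change the signs of the last $N$ coordinates. The normals then have the form $e_i-e_j$, and $b$ has $N$ entries $1$ and $N$ entries $-1$. All vectors in $b-\Nc_P(p)$ have zero sum. For a vector $y$ with zero sum, let $\tilde S_l(y)$ be the sum of its $l$ largest entries, now taken with their signs. This sequence is concave and vanishes at $l=0$ and $l=2N$. Call $l\in\{1,\dots,2N-1\}$ a corner if the $l$th largest entry exceeds the next one. Then~\eqref{eq:corners} holds for $\tilde S$ and vectors with zero sum.

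For normals $e_i-e_j$, relations~\eqref{eq:conform} and~\eqref{eq:test} hold for every nondecreasing $\varphi$, odd or not. At a corner $l$ of $d$, we may therefore take for $w$ the indicator of the $l$ largest entries. This proves Lemma~\ref{lem:major}(ii) for $\tilde S$. It also shows that $\tilde S_l(d)=\langle w,b\rangle$ is a sum of $l$ signs, so that $(\tilde S_l(d)+l)/2\in\Z$. The proof of Theorem~\ref{thm:network} now shows that every step decreases the integer
\[
\Psi(d)=\sum_{l=0}^{2N}\Big\lfloor\frac{\tilde S_l(d)+l}2\Big\rfloor.
\]
Since $0\leqslant\tilde S_l(d)\leqslant\tilde S_l(b)=\min(l,2N-l)$, the bound follows from
\[
N^2=\sum_{l=0}^{2N}\lfloor l/2\rfloor\leqslant\Psi(d)\leqslant\sum_{l=0}^{2N}\min(l,N)=N^2+\frac{N(N+1)}2.
\]

\textbf{Part 2: the lower bound.} We prescribe the trajectory and read the costs from it. Let $K=N(N+1)/2$. Divide $[0,2K]$ into $K$ slots indexed by the pairs $(i,j)$ with $1\leqslant j\leqslant i\leqslant N$, in lexicographic order. The first slot has length $K+1$ and the others have length one. Start from $(u,v)=0$. During slot $(i,j)$, put $\sigma=1/(2j-1)$ and
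\[
\dot u_l=\begin{cases}\sigma&\text{if } l<j\text{ or }l=i,\\0&\text{if }j\leqslant l<i,\\1&\text{if }l>i,\end{cases}
\qquad
\dot v_l=\begin{cases}-\sigma&\text{if }l<j,\\0&\text{if }j\leqslant l<i,\\1&\text{if }l\geqslant i.\end{cases}
\]
All coordinates stay in $[0,2K]$. For $j\leqslant i$, let $c_{ij}$ be the value of $u_i+v_j$ at the end of slot $(i,j)$. For $j>i$, let $c_{ij}=4K$.

Fix $j\leqslant i$. The derivative of $u_i+v_j$ is positive until the end of slot $(i,j)$, and it is zero in the remaining slots $(i,j')$. In a slot $(i',j')$ with $i'>i$, it is negative if $j<j'\leqslant i$ and zero otherwise. Hence the curve stays in $P$, all costs lie in $[2K,4K]$, and a diagonal constraint stays active once it is reached. With $a_{ij}=e_i+e_{N+j}$, during slot $(i,j)$ we have
\[
\one-\dot p=\sum_{l<j}\big((1-\sigma)a_{ll}+2\sigma a_{il}\big)+\sum_{j\leqslant l<i}a_{ll}.
\]
All the normals on the right are active, so the curve solves~\eqref{eq:slow}. Its velocity is nonzero in each slot and changes at the end of each slot. By Theorem~\ref{thm:LD}, the algorithm makes at least $K$ steps.
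\end{proof}

\begin{rem}
The first step from the origin lands at $b/\|A^\top b\|_\infty$, the starting point suggested in~\cite{LD}. From that point, the worst-case number of NNLS problems is therefore exactly $N(N+1)/2$.
\end{rem}

\subsection{Limits of the polynomial bound}
From now on we fix an integer $k\geqslant1$. Rational data have \emph{polynomial size} if they can be written with $k^{O(1)}$ bits. We say that a curve \emph{oscillates} if some affine function is alternately negative and positive along it at $2^{k+1}$ increasing times. An affine function is monotone on a segment, so each segment contains at most one of the $2^k$ positive times. Thus an oscillating trajectory of Algorithm~\ref{alg} has at least $2^k$ segments.

Our exponential bounds all rest on the following system, which we call the \emph{counter}. It is built inductively: one new coordinate resets the previous system, and a second one releases it to run again.

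\begin{lem}\label{lem:counter}
Let $r=2k+2$. There are a polyhedron $C\subset\R^r$, a vector $g\in\Z^r$ and an integer $T\geqslant1$, all of polynomial size, with the following properties.
\begin{itemize}
\item[(i)] The constraints of $C$ have the form $z_i-z_j\leqslant\gamma_{ij}$ with $i>j$ and $\gamma_{ij}\geqslant0$. The number $G=\|g\|_1\geqslant1$ has $O(k\log(k+1))$ bits.
\item[(ii)] Let $\zeta$ solve $\dot\zeta\in g-\Nc_C(\zeta)$ with $\zeta(0)=0$. Then $\zeta_1-\zeta_2$ takes the values $0,1,0,1,\dots$ at $2^{k+1}$ increasing times in $[0,T]$.
\end{itemize}
\end{lem}
\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

\begin{prop}\label{prop:sharp}
With $t=0$ and a suitable starting point, Algorithm~\ref{alg} can make at least $2^k$ steps in each of the following cases:
\begin{itemize}
\item[(i)] $A$ is a network dictionary, $m=2k+2$ and $b\in\Z^m$ has polynomial size;
\item[(ii)] each column of $A$ is a multiple of a $\{0,\pm1\}$-vector with at most three nonzero entries, $m=O(k^2\log(k+1))$ and $b\in\{0,\pm1\}^m$.
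\end{itemize}
\end{prop}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\section{Continuation in the hyperparameter}\label{sec:positive}
A \emph{grid} is a sequence $\|A^\top b\|_\infty=t^{(0)}>t^{(1)}>\dots>t^{(J)}>0$. Following~\cite[Section 4.5]{LD}, we run Algorithm~\ref{alg} at each $t^{(j)}$ with $j\geqslant1$, starting from the dual solution at $t^{(j-1)}$. The case $J=1$ is a direct solve.

Theorem~\ref{thm:assignment} prevents the data $b=\one$ from driving the counter. We will encode $g$ in the costs instead, and let the term $tp$ drive it. One construction runs the counter when the grid makes a long jump, and another runs it when the grid makes a jump of intermediate length. A grid that avoids both has exponentially many points.

\subsection{Reduction to symmetric instances}
A \emph{pair polyhedron} is a set $U\subset\R^N$ defined by constraints $u_i+u_j\leqslant\gamma_{ij}$, with $i=j$ allowed, on which $\langle\one,u\rangle$ is bounded above. For real numbers $\theta<\theta'$, the \emph{transfer} from $\theta$ to $\theta'$ is the solution of
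\begin{equation}\label{eq:transfer}
\dot u\in\theta'\one-u-\Nc_U(u),\qquad u(0)=\proj_U(\theta\one).
\end{equation}
Translating $U$ by $s\one$ shifts $\theta$ and $\theta'$ by $s$. The transfers of a product are the products of the transfers.

\begin{lem}\label{lem:embed}
Let $U\subset\R^N$ be a pair polyhedron whose smallest right-hand side is $0$, and let $u^*$ maximize $\langle\one,u\rangle$ on $U$. Let $\mu>0$ satisfy $\mu\geqslant3\|u^*\|$ and $2\mu\geqslant\max\gamma_{ij}$. Put $c_{ij}=c_{ji}=2\mu+\gamma_{ij}$ for each constraint of $U$, and $c_{ij}=4\mu$ for all other pairs.

This assignment instance has $\|A^\top b\|_\infty=1/\mu$. For $0\leqslant\theta<\theta'$, consider the run at $t=1/(\mu+\theta')$ that starts from the dual solution at $1/(\mu+\theta)$. Up to a linear change of time, its trajectory is $p=(u+\mu\one,u+\mu\one)$, where $u$ is the transfer from $\theta$ to $\theta'$.
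\end{lem}
\begin{proof}
The smallest cost is $2\mu$, which gives the first claim. For $\theta\geqslant0$, the point $\proj_U(\theta\one)$ minimizes $\frac12\|u\|^2-\theta\langle\one,u\rangle$ on $U$. Comparison with $u^*$ shows that its norm is at most $\|u^*\|$. The distance from the transfer to $\proj_U(\theta'\one)$ does not increase, so $\|u(\tau)\|\leqslant3\|u^*\|\leqslant\mu$. Hence $0\leqslant p_i+p_{N+j}\leqslant c_{ij}$ for all $i,j$, and $p\in P$.

If the normal $e_i+e_j$ is active at $u$, then $e_i+e_{N+j}$ and $e_j+e_{N+i}$ are active at $p$. Thus $y\in\Nc_U(u)$ implies $(y,y)\in\Nc_P(p)$. It follows that $p(0)=\proj_P((\mu+\theta)b)$ and $\dot p\in(\mu+\theta')b-p-\Nc_P(p)$. This is~\eqref{eq:slow} with time rescaled by $t$.
\end{proof}

\subsection{Long jumps}
In a long jump, the trajectory first follows the flow for $t=0$ and then drifts along the optimal face toward its point of least norm. We use the first phase to load the counter and the second to run it.

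\begin{prop}\label{prop:long}
There are a pair polyhedron $U_1\subset\R^{4k+7}$ and an integer $\Theta\geqslant1$, both of polynomial size, such that every transfer from $\theta\leqslant0$ to $\theta'\geqslant\Theta$ oscillates.
\end{prop}
\begin{proof}
See Appendix~\ref{app:long}.
\end{proof}

\subsection{Intermediate jumps}
A grid can evade Proposition~\ref{prop:long} by stopping inside $(0,\Theta)$. The next system reacts to jumps anywhere in an exponentially long range. At equilibrium, the counter lies in its initial position on a movable floor. A jump makes the floor drop faster than the counter can fall, and the counter runs during the fall.

\begin{prop}\label{prop:medium}
Let $\Lambda=2^{k+3}$, and let $\Lambda'\geqslant\Lambda$ be an integer of polynomial size. There is a pair polyhedron $U_2\subset\R^{6k+16}$ of polynomial size, with smallest right-hand side at most $-2\Lambda'$, whose transfer from $\theta$ to $\theta'$ oscillates whenever
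\[
-\Lambda'\leqslant\theta\leqslant\Lambda\qquad\text{and}\qquad\max(\theta,0)+8\leqslant\theta'\leqslant\Lambda'.
\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:medium}.
\end{proof}

\subsection{A lower bound for every grid}
\begin{thm}\label{thm:grid}
Let $N=14k+30$. There is an $N\times N$ assignment instance, with integer costs of polynomial size and $\max c\leqslant2\min c$, on which Algorithm~\ref{alg} makes at least $2^k$ iterations in total along every grid with $0<t^{(J)}\leqslant\|A^\top b\|_\infty/2$.
\end{thm}
\begin{proof}
Take $\Lambda'=\Lambda+\Theta$ and
\[
U=(U_1-\Theta\one)\times U_2\times(U_1+\Lambda\one)\subset\R^N.
\]
Let $2\theta_0$ be the smallest right-hand side of $U$, so that $\theta_0\leqslant-\Lambda'$. Apply Lemma~\ref{lem:embed} to $U-\theta_0\one$, with $\mu\geqslant\Lambda'-\theta_0$. A linear program of polynomial size with finite optimum has an optimal solution of polynomial size~\cite[Chapter 10]{Schrijver}, so $\mu$ can be chosen of polynomial size. The costs lie in $[2\mu,4\mu]$. Multiplying them by a common denominator only rescales $p$ and $t$, so it suffices to treat these rational costs.

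Given a grid, put $\theta_j=\theta_0-\mu+1/t^{(j)}$. Then $\theta_J\geqslant\theta_0+\mu\geqslant\Lambda'$, and the $j$th run traces an affine copy of the transfer in $U$ from $\theta_{j-1}$ to $\theta_j$. If one of these transfers oscillates, that run alone makes at least $2^k$ iterations.

Suppose that none does. Let $j$ be the first index with $\theta_j>-\Theta$, and let $j'$ be the first index with $\theta_{j'}>\Lambda$. Proposition~\ref{prop:long}, applied to the first and third factors, gives $\theta_j<0$ and $\theta_{j'}<\Lambda'$. Proposition~\ref{prop:medium} then gives $\theta_{l+1}<\max(\theta_l,0)+8$ for $j\leqslant l<j'$. Hence $\Lambda<8(j'-j)$ and $J>2^k$. Each run makes at least one iteration.
\end{proof}

\begin{rem}
The homotopy is one of these grids. Suppose that the dual solution is affine in $1/t$ between $t$ and $t'<t$, with end values $p\neq p'$. The interior points of $[p,p']$ share a normal cone, which is contained in $\Nc_P(p)$ and orthogonal to $p'-p$. By closedness, this cone contains $b-t'p'$. Hence the run at $t'$ has $d(p)=t'(p'-p)$ and ends in its first iteration. The same is clear if $p=p'$. Therefore the homotopy~\cite[Algorithm 2]{LD} needs at least $2^k$ iterations to reach $t=0$ on the instance above, while the direct solve needs at most $N(N+1)/2$ steps.
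\end{rem}

\section{Conclusion and future work}\label{sec:conclusion}
On network dictionaries with integer data, the slow system at $t=0$ carries an integer potential. This potential bounds the number of steps independently of the weights and gives the exact worst case for the assignment problem. Continuation in the data keeps the number of steps polynomial, whereas continuation in the hyperparameter can be exponential for every grid.

These are iteration counts in exact arithmetic. We do not claim a better running time than specialized assignment algorithms. The oscillations in Theorem~\ref{thm:grid} occur at exponentially small relative scales, which an implementation with a fixed tolerance would not resolve, and we have not optimized the constant $14$.

Two questions remain open. The first is whether some continuation in both $b$ and the weights makes Algorithm~\ref{alg} polynomial on network dictionaries when $t>0$. The second is whether the argument of Remark~\ref{rem:phi} bounds the number of phases of other piecewise linear dual dynamics, such as the small-regularization limit of the Sinkhorn algorithm~\cite{Wang}.

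\appendix
\section{Mathematical background}\label{app:A}
Let $Q\subset\R^m$ be a nonempty polyhedron, $f\in\R^m$ and $\epsilon\geqslant0$. The \emph{flow} of the energy $E(y)=\frac\epsilon2\|y\|^2-\langle f,y\rangle$ on $Q$ is
\begin{equation}\label{eq:flow}
\dot y\in f-\epsilon y-\Nc_Q(y).
\end{equation}
We call $f$ its \emph{data}.

\begin{prop}\label{prop:flow}
The inclusion~\eqref{eq:flow} has a unique Lipschitz solution from each $y(0)\in Q$. Moreover:
\begin{itemize}
\item[(i)] Its right derivative is the element of least norm of the right-hand side. The speed is nonincreasing, and hence at most $\|\nabla E(y(0))\|$.
\item[(ii)] We have $E(y(0))-E(y(\tau))=\int_0^\tau\|\dot y\|^2$, and $E(y(\tau))\leqslant E(\hat y)+\|y(0)-\hat y\|^2/(2\tau)$ for all $\hat y\in Q$.
\item[(iii)] The distance between two solutions is nonincreasing. If $\bar y$ is the solution with the same $f$, $Q$ and initial point but with $\epsilon=0$, then $\|y(\tau)-\bar y(\tau)\|\leqslant\epsilon\int_0^\tau\|\bar y\|$.
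\end{itemize}
\end{prop}
\begin{proof}
Existence, uniqueness, (i), the energy identity and the first claim of (iii) are in~\cite[Theorems 3.1 and 3.2]{Brezis}. For the inequality in (ii), integrate $\frac12\frac d{d\tau}\|y-\hat y\|^2\leqslant E(\hat y)-E(y)$ and use that $E(y(\tau))$ is nonincreasing. The last claim follows from $\frac12\frac d{d\tau}\|y-\bar y\|^2\leqslant-\epsilon\langle y,y-\bar y\rangle\leqslant\epsilon\|\bar y\|\,\|y-\bar y\|$.
\end{proof}

Adding constraints only enlarges normal cones. By uniqueness, a solution is therefore unaffected by additional constraints for as long as it satisfies them. We use this fact without further mention.

\begin{lem}[Capture by a line]\label{lem:capture}
Let $\omega\in\{\pm1\}^m$. Suppose that all normals of $Q$ have the form $\pm e_i\pm e_j$ with $i\neq j$ and are orthogonal to $\omega$. Let $\mathcal T$ be a set of constraints whose index pairs form a spanning tree, and suppose that $Q$ contains the line $L$ on which they are all active. Let $\epsilon=0$ and
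\[
f=\sigma\omega+\sum_{\alpha\in\mathcal T}x_\alpha\alpha\qquad\text{with all }x_\alpha\geqslant\kappa>0.
\]
Then the solution from the origin equals $\proj_L(0)+\sigma\tau\omega$ for all $\tau\geqslant\sqrt m\,\dist(0,L)/\kappa$.
\end{lem}
\begin{proof}
Let $v(\tau)=y(\tau)-\proj_L(0)-\sigma\tau\omega$. Then $\langle\omega,v\rangle=0$ at all times, and $\langle\alpha,v\rangle\leqslant0$ for $\alpha\in\mathcal T$. Since $L\subset Q$, the vector $f-\dot y\in\Nc_Q(y)$ has nonnegative inner product with $v$. Hence
\[
\tfrac12\tfrac d{d\tau}\|v\|^2\leqslant-\kappa\sum_{\alpha\in\mathcal T}|\langle\alpha,v\rangle|.
\]
The numbers $\omega_iv_i$ have zero sum and differ by $|\langle\alpha,v\rangle|$ across the tree edge $\alpha$. The sum on the right is therefore at least $\|v\|_\infty\geqslant\|v\|/\sqrt m$. Thus $\|v\|$ decreases at rate at least $\kappa/\sqrt m$ until it vanishes.
\end{proof}

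The next lemma is a dynamical form of exact regularization~\cite{MM}.

\begin{lem}[Invariance of a face]\label{lem:face}
Suppose that the normals of $Q\subset\R^m$ are integer vectors of norm at most $2$. Let $F$ be the face on which the constraints with normals $\beta_1,\dots,\beta_l$ are active, and let $u$ solve $\dot u\in f-u-\Nc_F(u)$. If all $\kappa_i\geqslant2^m\|f-u(0)\|$, then $u$ also solves
\[
\dot u\in f+\sum_i\kappa_i\beta_i-u-\Nc_Q(u).
\]
In particular, $\proj_Q(f+\sum_i\kappa_i\beta_i)=\proj_F(f)$ if all $\kappa_i\geqslant2^m\dist(f,F)$.
\end{lem}
\begin{proof}
The vector $y=f-u-\dot u$ is the projection of $f-u$ on the cone $\Nc_F(u)$. Hence $\|y\|\leqslant\|f-u\|\leqslant\|f-u(0)\|$, by Proposition~\ref{prop:flow}(ii). By Carath\'eodory's theorem, $y$ is a nonnegative combination of linearly independent vectors chosen among the active normals of $Q$ and the $-\beta_i$. Cramer's rule and Hadamard's inequality bound the coefficients by $2^m\|y\|$. Therefore $y+\sum_i\kappa_i\beta_i\in\Nc_Q(u)$. The last claim is the case of a constant solution.
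\end{proof}

\section{Technical proofs}\label{app:B}
\subsection{Proof of Lemma~\ref{lem:counter}}\label{app:counter}
We use induction, starting at $k=0$ with $C=\R^2$, $g=(1,0)$ and $T=1$. Let $(C,g,T)$ be given in dimension $r$. The polyhedron $C$ contains the line $\R\one$ and is invariant under translations along it. Also $\|\dot\zeta\|\leqslant G$. Set
\[
K=3(r+1)G,\qquad D=(r+1)(K+G)T,\qquad T_1=(r+1)D.
\]

\noindent\textbf{Part 1: the reset.} Add a coordinate $h$ with datum $K$ and constraints $h-z_i\leqslant D$ for $1\leqslant i\leqslant r$. The curve $(\zeta(\tau),K\tau)$ is feasible on $[0,T]$, so it is the solution there. With $\sigma=(K+\sum_ig_i)/(r+1)\geqslant2G$, we have
\[
(g,K)=\sigma\one+\sum_{i=1}^r(\sigma-g_i)(e_h-e_i),\qquad\sigma-g_i\geqslant1.
\]
The line $z=(h-D)\one$ is feasible and lies within distance $D$ of the origin. By Lemma~\ref{lem:capture}, the solution is on this line at time $T_1>T$, and $h(T_1)$ equals the integer $h_1=\sigma T_1+rD/(r+1)$.

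\medskip\noindent\textbf{Part 2: the release.} Add a coordinate $a$ with datum $-(K+2G)$ and the constraint $h-a\leqslant h_1+(K+2G)T_1$. In Part 1 we have $\dot h\geqslant-(K+G)$, so $h-a$ increases while $a$ moves freely. The new constraint therefore first becomes active at time $T_1$. From then on the solution is
\[
z(\tau)=(h_1-D)\one+\zeta(\tau-T_1),\qquad\dot h=\dot a=-G.
\]
Indeed, the new constraint carries the multiplier $K+G$, and $h-z_i\leqslant D$ persists because $\dot z_i\geqslant-G$.

The alternation of $z_1-z_2$ thus occurs twice in $[0,T_1+T]$. Number $a$ and $h$ as coordinates $r+1$ and $r+2$. The new value of $G$ is $(6r+9)G$, and the new value of $T$ is $O(r^3GT)$. Hence $G$ has $O(k\log(k+1))$ bits, and all other numbers are integers with $O(k^2\log(k+1))$ bits.\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
\textbf{Part 1.} Let $R=2GT$, $p^{(0)}=(R,2R,\dots,rR)$ and $b=g$. Define $P$ by $|p_i|\leqslant(r+1)R$ for all $i$, and by $|p_i-p_j|\leqslant\gamma_{ij}+(i-j)R$ for each constraint of $C$. This is the dual polytope of a network dictionary of full rank. It is contained in $p^{(0)}+C$, and it contains $p^{(0)}+\zeta(\tau)$ for $\tau\leqslant T$ because $\|\zeta(\tau)\|\leqslant R/2$. Hence the trajectory oscillates, which proves (i).

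\medskip\noindent\textbf{Part 2.} Let $B$ be the bit length of $G$. Put $y_{i,0}=p_i$ and add coordinates $y_{i,l},y'_{i,l}$ for $1\leqslant l\leqslant B$. For $\rho\geqslant0$, define $P_\rho$ by
\[
p\in P,\qquad|y_{i,l}-y'_{i,l}|\leqslant\rho,\qquad|y_{i,l-1}-y_{i,l}-y'_{i,l}|\leqslant\rho.
\]
For $\rho>0$, this is the dual polytope of a full-rank dictionary as in (ii). Give $y_{i,l}$ a datum $b_{i,l}\in\{0,\pm1\}$ such that $\sum_{l=1}^Bb_{i,l}2^{-l}=2^{-B}g_i$, and give all other coordinates the datum $0$.

On $P_0$ we have $y_{i,l}=y'_{i,l}=2^{-l}p_i$. Thus $P_0$ is a similar copy of $P$, on which $\langle b,y\rangle=2^{-B}\langle g,p\rangle$. The flow $y^0$ on $P_0$ is a time change of the flow of Part 1, so it oscillates. Let $y^\rho$ be the flow on $P_\rho\supset P_0$ from the same point. Since $b-\dot y^0\in\Nc_{P_0}(y^0)$ has norm at most $\|b\|$,
\[
\tfrac12\tfrac d{d\tau}\|y^\rho-y^0\|^2\leqslant\langle b-\dot y^0,y^\rho-y^0\rangle\leqslant\|b\|\max_{y\in P_\rho}\dist(y,P_0).
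\]
The right-hand side tends to zero with $\rho$, by compactness. Hence $y^\rho$ oscillates for small $\rho>0$.\qed

\subsection{Proof of Proposition~\ref{prop:long}}\label{app:long}
\textbf{Part 1: loading the counter.} Let $\epsilon>0$, to be fixed in Part 3. Take coordinates $h$ and $u_i^\pm$ for $1\leqslant i\leqslant r$, with the constraints
\begin{equation}\label{eq:trap}
u_i^++u_i^-\leqslant2G,\qquad h+u_i^-\leqslant2G+g_i,\qquad u_i^++u_j^-\leqslant2G-g_i+g_j+\epsilon\gamma_{ij}.
\end{equation}
The third family has one member for each constraint of $C$. When the first family is active, write $u_i^\pm=G\pm(v_i-g_i)$. The other two families then read $v_i\geqslant h-G$ and $v\in\epsilon C$.

Consider the flow $\dot u\in\one-\Nc(u)$ from the origin. Let $\omega=e_h+\sum_i(e_i^+-e_i^-)$ and $\sigma=1/(2r+1)$. Then
\[
\one=\sigma\omega+(1-\sigma)\sum_i(e_i^++e_i^-)+2\sigma\sum_i(e_h+e_i^-).
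\]
The first two families form a spanning tree, and they are all active on the feasible line $v=(h-G)\one$. This line does not depend on $\epsilon$. Lemma~\ref{lem:capture} gives an integer $T_1$ and a rational $h_1$, both of polynomial size and independent of $\epsilon$, such that at time $T_1$ the solution is on the line and has $h=h_1$.

\medskip\noindent\textbf{Part 2: withdrawing $h$.} Define $U_1$ by adding coordinates $a_1,a_2$ and the constraints
\begin{equation}\label{eq:triangle}
h+a_1\leqslant h_1+T_1,\qquad h+a_2\leqslant h_1+T_1,\qquad a_1+a_2\leqslant2T_1+2.
\end{equation}
The dimension is $N_1=2r+3=4k+7$. Lemma~\ref{lem:major}(ii) gives $\dot h\geqslant-1$ in Part 1. Hence the solution of Part 1, with $a_1=a_2=\tau$, satisfies~\eqref{eq:triangle} on $[0,T_1]$. In particular, all right-hand sides of $U_1$ are nonnegative.

On $[T_1,T_1+3]$, the coordinates $u_i^\pm$ are at rest and $\dot a_1=\dot a_2=-\dot h=1/3$. The multipliers are $1$ on the first family of~\eqref{eq:trap} and $2/3$ on the first two constraints of~\eqref{eq:triangle}. At time $T_1+3$, the solution reaches a point $u^\infty$ of the face $F$ on which the first family of~\eqref{eq:trap} and all of~\eqref{eq:triangle} are active. The vector $\one$ is the combination of these normals with coefficients $1$ and $1/2$, respectively. So $U_1$ is a pair polyhedron.

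\medskip\noindent\textbf{Part 3: the drift along $F$.} On $F$ we have $h=h_1-1$ and $a_1=a_2=T_1+1$. Put $\lambda=h_1-G$ and $v=\lambda\one+\epsilon z$. The map $z\mapsto u$ is a similarity from $C'=\{z\in C:z_i\geqslant-1/\epsilon\text{ for all }i\}$ onto $F$, and it sends $0$ to $u^\infty$. On $F$, the function $\frac12\|u\|^2$ equals $\|v-g\|^2$ up to a constant. Let $u^F$ solve $\dot u\in-u-\Nc_F(u)$ from $u^\infty$. In the coordinates $z$, and with time divided by $\epsilon$, it satisfies
\[
\dot z\in g-\lambda\one-\epsilon z-\Nc_{C'}(z),\qquad z(0)=0.
\]
The curve $\bar z(\tau)=\zeta(\tau)-\lambda\tau\one$ has norm at most $R=(G+r|\lambda|)T$ on $[0,T]$. Fix $\epsilon=1/(10RT)$. On $[0,T]$, the curve $\bar z$ then stays in $C'$ and solves the inclusion above without the term $\epsilon z$. Proposition~\ref{prop:flow}(iii) gives $\|z-\bar z\|\leqslant1/10$ there.

\medskip\noindent\textbf{Part 4: the transfer.} Choose an integer of polynomial size
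\[
\Theta\geqslant\max\big\{2^{N_1+1}\|u^\infty\|,\ 10N_1(T_1+3)^2/\epsilon\big\},
\]
and let $\theta\leqslant0$ and $\theta'\geqslant\Theta$. The transfer starts at $\theta\one$ and moves along the diagonal to the origin. From there, after a linear change of time, it solves $\dot u\in\one-u/\theta'-\Nc_{U_1}(u)$. The solution of Parts 1 and 2 has norm at most $\sqrt{N_1}\,\tau$. By Proposition~\ref{prop:flow}(iii), the transfer therefore passes within $\epsilon/10$ of $u^\infty$.

By Lemma~\ref{lem:face} with $f=0$ and $\kappa_i\in\{\theta',\theta'/2\}$, the curve $u^F$ solves the inclusion in~\eqref{eq:transfer}. From that moment on, the transfer stays within $\epsilon/10$ of $u^F$. The affine function $(u_1^+-u_2^++g_1-g_2)/\epsilon$ equals $z_1-z_2$ on $F$. Along the transfer, it thus comes within $2/5$ of the values $0,1,0,1,\dots$ of Lemma~\ref{lem:counter}(ii), in order. Hence the transfer oscillates.\qed

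\subsection{Proof of Proposition~\ref{prop:medium}}\label{app:medium}
We first build a system with normals in $\mathcal R$ and then convert it to a pair polyhedron. Let $q=k+3$, so that $\Lambda=2^q$, and set
\[
\nu=\frac1{32\Lambda^2(2\Lambda'+1)},\qquad\eta=\frac\nu{4rG},\qquad\delta=\frac\eta T,\qquad\epsilon=\frac\delta{20r\Lambda^2}.
\]

\noindent\textbf{Part 1: a polyhedral parabola.} Let $H$ be the set of points $y=(w,s_0,\dots,s_{q+1})$ with
\[
w\leqslant s_0,\qquad w\leqslant\Lambda,\qquad|s_{i-1}|\leqslant s_i+2^{q-i}\ \ (1\leqslant i\leqslant q),\qquad|s_q|\leqslant s_{q+1}\leqslant1.
\]
Downward induction gives $|s_i|\leqslant2^{q-i}$ for $0\leqslant i\leqslant q$. Hence $\|y\|\leqslant2\Lambda$ whenever $w=s_0$. For $|\xi|\leqslant\Lambda$, define $\hat y(\xi)\in H$ by $w=s_0=\xi$, $s_i=|s_{i-1}|-2^{q-i}$ and $s_{q+1}=|s_q|$. Put
\[
\phi(y)=s_{q+1}+\sum_{i=1}^q\big(2^{q-i+1}s_i+4^{q-i}\big),\qquad E_\theta(y)=\frac\epsilon2\|y\|^2+\phi(y)-\theta w.
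\]

Let $\psi$ interpolate $\xi^2$ linearly between consecutive integers. It is even, it increases on $[0,\infty)$, and $\psi(\xi)-\xi^2$ is $1$-periodic with values in $[0,1/4]$. Thus $\psi(\xi+j)=\psi(\xi)+2j\xi+j^2$ for $j\in\Z$. Since $\psi(s_q)=|s_q|$, telescoping gives
\[
\phi(y)-\psi(s_0)=\big(s_{q+1}-|s_q|\big)+\sum_{i=1}^q\big(\psi(s_i+2^{q-i})-\psi(|s_{i-1}|)\big).
\]
This is nonnegative on $H$ and vanishes at $\hat y(\xi)$. As $2\epsilon\Lambda^2\leqslant1/2$, we obtain
\begin{equation}\label{eq:parabola}
E_\theta(y)\geqslant\xi^2-\theta\xi\ \ \text{if $y\in H$ and $w=s_0=\xi$},\qquad E_\theta(\hat y(\xi))\leqslant\xi^2-\theta\xi+1.
\end{equation}

\noindent\textbf{Part 2: equilibria.} Place the counter above a floor at height $-s_0$:
\[
Q=\{(y,z):y\in H,\ z\in\delta C,\ z_i\geqslant-s_0\text{ for all }i\},\qquad W(z)=\frac\epsilon2\|z\|^2+\eta\langle2G\one-g,z\rangle.
\]
Let $\theta,\theta'$ be as in the statement, and let $(y^0,z^0)$ minimize $E_\theta+W$ on $Q$. We will show that the flow of $E_{\theta'}+W$ from this point oscillates.

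Since $\epsilon\Lambda<\eta G$, all partial derivatives of $W$ are positive on $[-\Lambda,\infty)^r$. For fixed $y$, the best choice of $z$ is therefore $-s_0\one$. Hence $z^0=-s_0^0\one$, and $y^0$ minimizes $E_\theta(y)+W(-s_0\one)$ on $H$. Moreover, for $|\xi|\leqslant\Lambda$,
\begin{equation}\label{eq:load}
\|\nabla W(-\xi\one)\|_1\leqslant r(\epsilon\Lambda+3\eta G)\leqslant\nu\leqslant1.
\end{equation}
It follows that
\begin{equation}\label{eq:nearopt}
E_\theta(y^0)\leqslant E_\theta(y)+|s_0-s_0^0|\quad\text{for all }y\in H.
\end{equation}

If $w^0<s_0^0$, no constraint on $w$ is active. The flow then moves only $w$, which reaches $s_0^0$ in finite time because $\theta'>\epsilon\Lambda$. At that moment the state is the minimizer for the parameter $\epsilon s_0^0\in[-1,1]$. Replacing $\theta$ by this parameter if necessary, we may assume that
\[
w^0=s_0^0=:\xi,\qquad-\Lambda'\leqslant\theta\leqslant\Lambda,\qquad\max(\theta,0)+6\leqslant\theta'\leqslant\Lambda'.
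\]

\noindent\textbf{Part 3: the floor drops.} If $\xi>0$, then~\eqref{eq:parabola} and~\eqref{eq:nearopt} with $y=\hat y(\xi-1)$ give $2\xi\leqslant\theta+3$. In all cases $2\xi\leqslant\max(\theta,0)+3$, and so $\xi+1\leqslant\Lambda$. By~\eqref{eq:parabola} again,
\[
E_{\theta'}(y^0)-E_{\theta'}(\hat y(\xi+1))\geqslant\theta'-2\xi-2\geqslant1.
\]

Let $y(\tau)$ be the flow of $E_{\theta'}$ on $H$ alone, started at $y^0$, and let $D(\tau)=E_{\theta'}(y^0)-E_{\theta'}(y(\tau))$. By Proposition~\ref{prop:flow}(i)--(ii), $D$ is concave. Since $\|y^0-\hat y(\xi+1)\|\leqslant4\Lambda$, the same proposition gives $D(16\Lambda^2)\geqslant1/2$. Thus $D(\tau)\geqslant\tau/(32\Lambda^2)$ on $[0,1]$. On the other hand, \eqref{eq:nearopt} and $w\leqslant s_0$ give
\[
D(\tau)=E_\theta(y^0)-E_\theta(y(\tau))+(\theta'-\theta)(w(\tau)-\xi)\leqslant|s_0(\tau)-\xi|+(\theta'-\theta)(s_0(\tau)-\xi).
\]
Since $6\leqslant\theta'-\theta\leqslant2\Lambda'$, this forces $s_0(\tau)\geqslant\xi$, and then
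\begin{equation}\label{eq:drop}
s_0(\tau)\geqslant\xi+\nu\tau\quad\text{for }\tau\in[0,1].
\end{equation}

\noindent\textbf{Part 4: the counter falls freely.} Let $z(\tau)$ be the flow of $W$ on $\delta C$ alone, started at $-\xi\one$. Its speed is at most $\nu$ by~\eqref{eq:load}. By~\eqref{eq:drop}, $z_i(\tau)\geqslant-s_0(\tau)$ on $[0,1]$. Hence $(y(\tau),z(\tau))$ is the flow on $Q$ during this interval.

Without the quadratic term in $W$, the solution would be $\bar z(\tau)=\delta\zeta(T\tau)-(\xi+2G\eta\tau)\one$, whose norm is at most $2r\Lambda$ on $[0,1]$. Proposition~\ref{prop:flow}(iii) gives $\|z-\bar z\|\leqslant2r\Lambda\epsilon\leqslant\delta/10$. So $z_1-z_2-\delta/2$ alternates in sign as required, and the flow on $Q$ oscillates.

\medskip\noindent\textbf{Part 5: conversion to a pair polyhedron.} Write the points of $Q$ as $(w,v)$ with $v=(s,z)\in\R^{3k+7}$. Up to a constant, $E_\theta+W$ equals $\frac\epsilon2(w^2+\|v\|^2)-\theta w-\langle f,v\rangle$ for a fixed vector $f$. For $M$ chosen below, define a similarity $\iota$ into $\R^{6k+16}$ by
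\[
w^+=w^-=\epsilon w,\qquad u_i^\pm=-M\pm(\epsilon v_i-f_i).
\]

Each constraint of $Q$ is an upper bound on a sum of two terms, possibly equal, taken from $w$ and the $\pm v_i$. In each constraint, replace $\pm v_i$ by $(u_i^\pm+M\pm f_i)/\epsilon$. Write the constraints that contain $w$ twice, once with $w^+/\epsilon$ and once with $w^-/\epsilon$ in its place. Finally, add the constraints $u_i^++u_i^-\leqslant-2M$, and call their normals $\beta_i$. This defines $U_2$. It is a pair polyhedron, because these last constraints and $w^\pm\leqslant\epsilon\Lambda$ bound $\langle\one,u\rangle$.

Let $F$ be the face on which all the $\beta_i$ are active. Then $\iota(Q)=F\cap\{w^+=w^-\}$. With $\bar u(\theta)=\theta\one-(M+\theta)\sum_i\beta_i$, we have
\begin{equation}\label{eq:iso}
\|\iota(w,v)-\bar u(\theta)\|^2=2(\epsilon w-\theta)^2+2\|\epsilon v-f\|^2,
\end{equation}
which is $4\epsilon(E_\theta+W)$ up to a constant. Let $u$ solve $\dot u\in\bar u(\theta')-u-\Nc_F(u)$ with $u(0)=\proj_F(\bar u(\theta))$. By uniqueness, $u$ is invariant under exchanging $w^+$ and $w^-$, so it stays in $\iota(Q)$. By~\eqref{eq:iso}, it is the image under $\iota$ of the flow of Parts 2--4, up to a linear change of time. Hence it oscillates.

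The right-hand side of~\eqref{eq:iso} does not involve $M$. Evaluating it at $(\hat y(0),0)\in Q$ and using $\|\bar u(\theta)-\bar u(\theta')\|\leqslant3\Lambda'$, we find an integer $R$ of polynomial size, independent of $M$, that bounds $\|u(0)-\bar u(\theta)\|$ and $\|u(0)-\bar u(\theta')\|$ whenever $|\theta|,|\theta'|\leqslant\Lambda'$. Take $M=\Lambda'+2^{6k+16}R$. Lemma~\ref{lem:face}, with $\kappa_i=M+\theta$, gives $u(0)=\proj_{U_2}(\theta\one)$. With $\kappa_i=M+\theta'$, it shows that $u$ solves~\eqref{eq:transfer}. Thus $u$ is the transfer from $\theta$ to $\theta'$. All data have polynomial size, and $-2M\leqslant-2\Lambda'$.\qed

\end{document}
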